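\documentclass[11pt,a4paper]{article}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bF}{\mathbb{F}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\dB}{\,d\overleftarrow{B}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\bf A short proof of well-posedness for backward doubly stochastic
Volterra integral equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
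\maketitle

\noindent{\bf Abstract:} Shi, Wen and Xiong proved that a backward doubly
stochastic Volterra integral equation on $[0,T]$, with square-integrable data
and Lipschitz coefficients, has a unique M-solution if the squared Lipschitz
constant $\alpha$ of the backward-noise coefficient is less than $1/(T+2)$. We
give a shorter proof of this theorem and of its a priori estimate, based on
martingale representation, the It\^o isometry and the contraction principle. One
formula describes $Z(t,s)$ on the whole square $[0,T]^2$, and one estimate with
the symmetric weight $e^{\beta(t+s)}$ gives the contraction. The argument needs
only $\alpha<1$ in the pair $(Z(t,s),Z(s,t))$, with any Lipschitz constant in
$Y$. For $\alpha=1$ the a priori estimate can fail.

\medskip
\noindent{\bf Key words:} Backward doubly stochastic Volterra integral equation;
M-solution; Martingale representation; Weighted norm

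\medskip
\noindent{\bf AMS subject classifications.} 60H20; 60H10

\section{Introduction}

Fix $T>0$ and a complete probability space carrying independent standard
Brownian motions $W$ and $B$, of dimensions $d$ and $l$. Let $\cF^W_s$ be
generated by $W$ on $[0,s]$ and $\cF^B_{u,T}$ by the increments of $B$ on
$[u,T]$, both augmented by the null sets. Put
$$\cF_{s,u}=\cF^W_s\vee\cF^B_{u,T},\qquad \cF_s=\cF_{s,s},\qquad
\Delta=\{(t,s):0\le t\le s\le T\}.$$
Our subject is the \emph{backward doubly stochastic Volterra integral equation}
(BDSVIE)
\begin{equation}\label{eq}
\begin{split}
Y(t)={}&\psi(t)+\int_t^T f(t,s,Y(s),Z(t,s),Z(s,t))\,ds\\
&+\int_t^T g(t,s,Y(s),Z(t,s),Z(s,t))\dB(s)-\int_t^T Z(t,s)\,dW(s),
\qquad t\in[0,T],
\end{split}
\end{equation}
in which $d\overleftarrow B$ denotes backward It\^o integration. The unknowns
$Y(s)\in\R^k$ and $Z(t,s)\in\R^{k\times d}$ must be $\cF_s$-measurable. The
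equation does not determine $Z(t,s)$ for $s<t$. In an \emph{M-solution}, these
values are required to come from the martingale representation of $Y(t)$.

For $g=0$, equation \eqref{eq} is a backward stochastic Volterra integral
equation. Yong \cite{Yong} introduced M-solutions in that setting and
constructed them in four steps. Wang and Shi \cite{WS} replaced these steps by a
single contraction, with the weight $e^{\beta s}$ on $Z(t,s)$. Shi, Wang and
Yong \cite{SWY} gave another direct proof, with the weight $e^{\beta t}$. Both
arguments pass through a family of backward stochastic differential equations
indexed by $t$. Hamaguchi \cite{Ham}, working on an infinite horizon, avoided
such families by using a priori estimates and the method of continuation.

For data that depend neither on $t$ nor on $Z(s,t)$, equation \eqref{eq} is the
backward doubly stochastic differential equation (BDSDE) of Pardoux and Peng
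\cite{PP}. With square-integrable data and Lipschitz coefficients, it is well
posed if the squared Lipschitz constant $\alpha$ of $g$ in $z$ is less than $1$.
Owo \cite{Owo} considered the Volterra equation with $\psi$ independent of $t$
and without $Z(s,t)$. His theorem is stated for $\alpha<1$, although the
contraction constant in its proof is at least $9\alpha$.

The general equation was studied by Shi, Wen and Xiong \cite{SWX}. Their main
theorem \cite[Theorem 3.3]{SWX} gives existence, uniqueness and an a priori
estimate for M-solutions when the coefficients are Lipschitz and
$\alpha<1/(T+2)$. They solve a family of BDSDEs, estimate $Z$ on $\Delta$ by
three integrations by parts, and extend $Z$ to the other triangle by a second
martingale representation. They then bound three generator terms in an
equivalent norm on the subspace of pairs satisfying the representation
constraint. Yang, Wu and Guo \cite{YWG} use the same lemma and scheme for
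mean-field equations, with $\alpha<1/(2(T+2))$. See also Djordjevi\'c \cite{Dj}
for M-solutions under functional Lipschitz assumptions.

We reprove the theorem of Shi, Wen and Xiong without auxiliary BDSDEs, It\^o's
formula, integration by parts or subdivision of $[0,T]$. There are two
ingredients. First, when the integrands are given, $Z(t,\cdot)$ is on all of
$[0,T]$ the representing integrand of a single random variable. Taking this
integrand commutes with the $ds$- and $d\overleftarrow B$-integrals. The
resulting formula \eqref{formula} yields both the measurability of $Z$ and its
estimate, on the two triangles at once. Second, the weight $e^{\beta(t+s)}$ is
symmetric, so the contributions of $Z(t,s)$ and $Z(s,t)$ over $\Delta$ add up to
exactly the squared norm of $Z$ over the square. The same weight makes the
contribution of $Y$ small. As a by-product the proof works for every $\alpha<1$,
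the range asked for in \cite[Remark 3.4]{SWX}.

Both ingredients have precedents. Representing the drift at each time and
interchanging integrals is the device of Hu and Peng \cite{HP} for backward
evolution equations; here it is also applied to the backward integral and for
$s<t$. A direct use of martingale representation for each fixed $t$ appears in
\cite{Owo}. The plan of a single weighted contraction is that of
\cite{WS,SWY,SWX}, and our weight is the product of those in \cite{WS} and
\cite{SWY}.

Section 2 fixes the notation and solves the equation with given integrands.
Section 3 proves the theorem, and then treats the endpoint $\alpha=1$ and the
forward equation.

\section{Preliminaries}

We write $|\cdot|$ for the Euclidean norm of a vector, matrix or array.
Processes are jointly measurable and are identified when equal almost
everywhere. Statements about their values are meant for almost all values of
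the time variables. For a Euclidean space $\mathbb H$ and $A=\Delta$ or
$[0,T]^2$, we use the Hilbert spaces
\begin{align*}
L^2_{\cF_T}(0,T;\mathbb H)&=\{\psi\in L^2(\Omega\times[0,T];\mathbb H):
 \psi(t)\text{ is $\cF_T$-measurable}\},\\
L^2_\bF(0,T;\mathbb H)&=\{Y\in L^2(\Omega\times[0,T];\mathbb H):
 Y(t)\text{ is $\cF_t$-measurable}\},\\
L^2_\bF(A;\mathbb H)&=\{Z\in L^2(\Omega\times A;\mathbb H):
 Z(t,s)\text{ is $\cF_s$-measurable}\},\\
\cH^2[0,T]&=L^2_\bF(0,T;\R^k)\times L^2_\bF([0,T]^2;\R^{k\times d}),\\
\cK&=L^2_\bF(\Delta;\R^k)\times L^2_\bF(\Delta;\R^{k\times l}).
\end{align*}

The $dW$-integral is the It\^o integral in the filtration $(\cF_{s,0})_s$, and
we put $\E_s=\E[\,\cdot\,|\cF_{s,0}]$. The $d\overleftarrow B$-integral is an
It\^o integral in reversed time. It is an isometry on the space of
\emph{backward integrands}, that is, square-integrable processes $H$ with $H(u)$
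measurable for $\cF_{T,u}$. Since $L^2(dt\otimes\mu)=L^2(dt;L^2(\mu))$, a bounded
linear operator between $L^2$ spaces sends a jointly measurable
square-integrable family to another one. This provides jointly measurable
versions of all the parameter-dependent integrals and representations below.

\begin{definition}[{\cite[Definition 3.1]{SWX}}]
An \emph{M-solution} of \eqref{eq} is a pair $(Y,Z)\in\cH^2[0,T]$ that satisfies
\eqref{eq} for almost every $t$ and, for every $S\in[0,T)$,
\begin{equation}\label{M}
Y(t)=\E[Y(t)|\cF_S]+\int_S^t Z(t,s)\,dW(s),\qquad\text{a.e. }t\in[S,T].
\end{equation}
\end{definition}

We need It\^o's representation theorem with $B$ as an independent parameter.
This version is standard (compare \cite{PP}), and we recall how it follows from
the classical one.

\begin{proposition}\label{rep}
For each square-integrable $\cF_{T,0}$-measurable $\xi$ there is a unique
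square-integrable $(\cF_{s,0})$-adapted process $s\mapsto D_s\xi$ such that
\begin{equation}\label{D}
\xi=\E_r\xi+\int_r^T D_s\xi\,dW(s),\qquad r\in[0,T].
\end{equation}
The map $D$ is linear, and
\begin{equation}\label{bessel}
\E\int_0^T|D_s\xi|^2\,ds\le\E|\xi|^2.
\end{equation}
If $\xi$ is $\cF_{v,u}$-measurable, then $\E_s\xi$ and $D_s\xi$ are
$\cF_{s,u}$-measurable, and $D_s\xi=0$ for $s>v$.
\end{proposition}

\begin{proof}
Uniqueness and \eqref{bessel} follow from \eqref{D} by the It\^o isometry. If
$\xi=ab$ with $a\in L^2(\cF^W_v)$ and $b\in L^2(\cF^B_{u,T})$, the classical
theorem for $a$ gives all the assertions, with
$\E_s(ab)=b\,\E[a|\cF^W_s]$ and $D_s(ab)=b\,D_sa$. Such products span a dense
subspace of $L^2(\cF_{v,u})$, and \eqref{bessel} allows passage to the limit.
\end{proof}

We now solve the equation with given integrands. For $0<\eps\le1$ put
$\beta=\eps^{-2}$, and give $\cK$ the equivalent norm
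$$\|(F,G)\|^2=(1+\eps)\,\E\iint_\Delta e^{\beta(t+s)}
\big(\eps|F(t,s)|^2+|G(t,s)|^2\big)\,ds\,dt.$$

\begin{lemma}\label{lem}
Let $\psi\in L^2_{\cF_T}(0,T;\R^k)$ and $(F,G)\in\cK$, and set
$$X(t)=\psi(t)+\int_t^TF(t,u)\,du+\int_t^TG(t,u)\dB(u).$$
The equation $Y(t)=X(t)-\int_t^TZ(t,s)\,dW(s)$ has exactly one M-solution,
namely
\begin{equation}\label{sol}
Y(t)=\E_tX(t),\qquad Z(t,s)=D_sX(t),\qquad (t,s)\in[0,T]^2.
\end{equation}
If $\psi=0$, then
\begin{equation}\label{lin}
\E\int_0^Te^{2\beta t}|Y(t)|^2\,dt\le\|(F,G)\|^2,\qquad
\E\iint_{[0,T]^2}e^{\beta(t+s)}|Z(t,s)|^2\,ds\,dt\le\|(F,G)\|^2.
\end{equation}
\end{lemma}

\begin{proof}
\emph{Uniqueness.} The equation and \eqref{M} with $S=0$ give
$X(t)=\E_0Y(t)+\int_0^TZ(t,s)\,dW(s)$. By Proposition \ref{rep} this forces
$Z(t,s)=D_sX(t)$, and then $Y(t)=\E_tX(t)$.

\smallskip
\emph{Existence.} Define $(Y,Z)$ by \eqref{sol}; it is square integrable because
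$X$ is. We claim that
\begin{equation}\label{formula}
Z(t,s)=D_s\psi(t)+\int_{t\vee s}^TD_sF(t,u)\,du+\int_{t\vee s}^TD_sG(t,u)\dB(u).
\end{equation}
Working coordinatewise, take $H(u)=ab\,\mathbf 1_{(p,q]}(u)$ with
$a\in L^2(\cF_T^W)$ and $b\in L^2(\cF^B_{q,T})$. Then $D_s\int H\dB$ and
$\int D_sH\dB$ both equal $(D_sa)\,b\,(B(q)-B(p))$. Such $H$ span a dense
subspace of the backward integrands. By \eqref{bessel} and the isometry, both
expressions are bounded linear maps of $H$ into $L^2(\Omega\times[0,T])$, so
they agree for all $H$. The same argument, with $q-p$ in place of $B(q)-B(p)$,
applies to the $du$-integral. Finally $D_sF(t,u)$ and $D_sG(t,u)$ vanish for
$u<s$, which gives the lower limit in \eqref{formula}.

The integrands in \eqref{formula} are $\cF_{s,u}$-measurable with $u\ge s$, and
$D_s\psi(t)$ is $\cF_s$-measurable. Hence $Z(t,s)$ is $\cF_s$-measurable. Since
$X(t)$ is $\cF_{T,t}$-measurable, $\E_SX(t)$ is measurable for
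$\cF_{S,t}\subset\cF_S$ whenever $S\le t$. In particular $(Y,Z)\in\cH^2[0,T]$.
Identity \eqref{D} for $\xi=X(t)$ and $r=t$ is the required equation. Comparing
it with the case $r=S$ gives $Y(t)=\E_SX(t)+\int_S^tZ(t,s)\,dW(s)$. Conditioning
on $\cF_S\subset\cF_{S,0}$ shows that $\E_SX(t)=\E[Y(t)|\cF_S]$, so \eqref{M}
holds.

\smallskip
\emph{Estimate.} We have $|x+y|^2\le(1+\eps)(\eps^{-1}|x|^2+|y|^2)$ and, by
Cauchy--Schwarz,
$|\int_r^T\phi\,du|^2\le\eps^2e^{-\beta r}\int_r^Te^{\beta u}|\phi|^2du$.
Together with the isometry, these give, for backward integrands $\phi$ and
$\chi$,
$$e^{\beta r}\,\E\Big|\int_r^T\phi\,du+\int_r^T\chi\dB\Big|^2
\le(1+\eps)\,\E\int_r^Te^{\beta u}\big(\eps|\phi(u)|^2+|\chi(u)|^2\big)\,du.$$
Let $\psi=0$. Apply this to $X(t)$ with $r=t$, noting that
$\E|Y(t)|^2\le\E|X(t)|^2$, and to \eqref{formula} with $r=t\vee s$:
\begin{align*}
e^{\beta t}\,\E|Y(t)|^2&\le(1+\eps)\,\E\int_t^Te^{\beta u}
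 \big(\eps|F(t,u)|^2+|G(t,u)|^2\big)\,du,\\
e^{\beta s}\,\E|Z(t,s)|^2&\le(1+\eps)\,\E\int_t^Te^{\beta u}
 \big(\eps|D_sF(t,u)|^2+|D_sG(t,u)|^2\big)\,du.
\end{align*}
By \eqref{bessel}, the integral over $s\in[0,T]$ of the second right-hand side
is at most the first right-hand side. Multiplying by $e^{\beta t}$ and
integrating in $t$ yields \eqref{lin}.
\end{proof}

\section{Well-posedness of BDSVIE}

We first prove the theorem for \eqref{eq}. The forward equation then follows by
reversing time.

\subsection{BDSVIE}

\begin{itemize}
\item[\bf(H)] The maps $f$ and $g$, defined on
$\Omega\times\Delta\times\R^k\times\R^{k\times d}\times\R^{k\times d}$ with
values in $\R^k$ and $\R^{k\times l}$, are jointly measurable, and
$(f,g)(\cdot,\cdot,y,z,\zeta)\in\cK$ for each $(y,z,\zeta)$. For some $c>0$ and
$0<\alpha<1$, and all values of the arguments,
\begin{align*}
|f(t,s,y,z,\zeta)-f(t,s,y',z',\zeta')|^2
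 &\le c|y-y'|^2+c\big(|z-z'|^2+|\zeta-\zeta'|^2\big),\\
|g(t,s,y,z,\zeta)-g(t,s,y',z',\zeta')|^2
 &\le c|y-y'|^2+\alpha\big(|z-z'|^2+|\zeta-\zeta'|^2\big).
\end{align*}
\end{itemize}
Let $f_0$ and $g_0$ be the values of $f$ and $g$ at $(y,z,\zeta)=0$.

\begin{theorem}\label{main}
Assume {\rm(H)} and let $\psi\in L^2_{\cF_T}(0,T;\R^k)$. Then \eqref{eq} has a
unique M-solution $(Y,Z)\in\cH^2[0,T]$. With a constant $L$ depending only on
$c$, $\alpha$ and $T$,
\begin{equation}\label{est}
\begin{split}
&\E\int_0^T|Y(t)|^2\,dt+\E\iint_{[0,T]^2}|Z(t,s)|^2\,ds\,dt\\
&\qquad\le L\,\E\Big[\int_0^T|\psi(t)|^2\,dt
+\iint_\Delta\big(|f_0(t,s)|^2+|g_0(t,s)|^2\big)\,ds\,dt\Big].
\end{split}
\end{equation}
\end{theorem}

\begin{proof}
Let $(Y,Z)\in\cH^2[0,T]$ satisfy \eqref{M} with $S=0$. For $t<s$ we then have
$Z(s,t)=D_tY(s)$, which is measurable for $\cF_{t,s}\subset\cF_s$. By (H), the
formula
$$\Phi(Y,Z)(t,s)=(f,g)(t,s,Y(s),Z(t,s),Z(s,t))$$
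therefore defines an element of $\cK$. For $U=(F,G)\in\cK$, let $\Lambda_\psi U$
be the pair \eqref{sol}. By Lemma \ref{lem}, the M-solutions of \eqref{eq} are
the fixed points of $\Lambda_\psi\circ\Phi$. These correspond one to one,
through $\Phi$ and $\Lambda_\psi$, to the fixed points of
$\Gamma=\Phi\circ\Lambda_\psi:\cK\to\cK$.

Take $U,U'\in\cK$ and put
$(y,z)=\Lambda_\psi U-\Lambda_\psi U'=\Lambda_0(U-U')$. Then
\begin{align*}
\frac{\|\Gamma U-\Gamma U'\|^2}{1+\eps}
&\le\E\iint_\Delta e^{\beta(t+s)}\Big[2c|y(s)|^2
 +(\alpha+c\eps)\big(|z(t,s)|^2+|z(s,t)|^2\big)\Big]\,ds\,dt\\
&\le2c\eps^2\,\E\int_0^Te^{2\beta s}|y(s)|^2\,ds
 +(\alpha+c\eps)\,\E\iint_{[0,T]^2}e^{\beta(t+s)}|z(t,s)|^2\,ds\,dt\\
&\le(\alpha+3c\eps)\,\|U-U'\|^2.
\end{align*}
The first line uses (H). The second uses
$\int_0^se^{\beta t}dt\le\eps^2e^{\beta s}$ and the symmetry of the weight. The
third uses \eqref{lin}. As $\alpha<1$, we can fix $\eps$ so that
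$\delta=\sqrt{(1+\eps)(\alpha+3c\eps)}<1$. Then $\Gamma$ is a contraction and
has a unique fixed point $U^*$. This proves existence and uniqueness.

Let $R$ be the expectation on the right of \eqref{est}, and let $L$ denote
constants depending only on $c,\alpha,T$. By \eqref{sol} and \eqref{bessel},
$$\|\Lambda_\psi U\|^2_{\cH^2[0,T]}\le2\,\E\int_0^T|X(t)|^2\,dt
\le L\big(R+\|U\|^2\big),\qquad U\in\cK.$$
For $U=0$, this and (H) give $\|\Gamma0\|^2\le LR$. Hence
$\|U^*\|^2\le(1-\delta)^{-2}\|\Gamma0\|^2\le LR$, and the case $U=U^*$ gives
\eqref{est}.
\end{proof}

\begin{remark}
Theorem \ref{main} contains \cite[Theorem 3.3]{SWX}. Hypothesis (H2) of that
paper bounds the squared increment of $g$ by
$\alpha(|y-y'|^2+|z-z'|^2+|\zeta-\zeta'|^2)$ with $\alpha<1/(T+2)$, and is
otherwise the same as (H). It implies (H) after $c$ is replaced by
$c\vee\alpha$. The estimate in \cite{SWX} carries weights $e^{\gamma t}$ and
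$e^{\gamma s}$ for a fixed $\gamma>0$. These lie between $1$ and $e^{\gamma T}$,
so that estimate follows from \eqref{est} with the constant $Le^{\gamma T}$.
\end{remark}

The familiar stochastic transport example shows that Theorem \ref{main} does not
extend to $\alpha=1$. It plays no part in the proof above.

\begin{example}
Let $k=d=l=1$, $f=0$, $g=z$ and $\psi(t)=\sin(nW(T))$. The variable
$V(s)=W(s)+B(T)-B(s)$ is $\cF_s$-measurable and has law $N(0,T)$. In the It\^o
formula of Pardoux and Peng \cite[Lemma 1.3]{PP}, the forward and backward
quadratic variations enter with opposite signs. For $V$ they cancel, so for
$h\in C^2_b(\R)$,
$$h(V(t))=h(W(T))+\int_t^Th'(V(s))\dB(s)-\int_t^Th'(V(s))\,dW(s).$$
Thus an M-solution is given by $Y(t)=\sin(nV(t))$, with $Z(t,s)=n\cos(nV(s))$
for $s\ge t$ and $Z(t,s)=D_sY(t)$ for $s<t$. Since
$\E\cos^2(nV(s))=\frac12(1+e^{-2n^2T})$, the left side of \eqref{est} is at
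least $n^2T^2/4$. The right side is at most $LT$, so no constant $L$ works for
all $n$.
\end{example}

\subsection{FDSVIE}

The forward doubly stochastic Volterra integral equation (FDSVIE) of \cite{SWX}
is
\begin{equation}\label{fwd}
\begin{split}
P(t)={}&\varphi(t)+\int_0^tb(t,s,P(s),Q(t,s),Q(s,t))\,ds\\
&+\int_0^t\sigma(t,s,P(s),Q(t,s),Q(s,t))\,dW(s)-\int_0^tQ(t,s)\dB(s).
\end{split}
\end{equation}
Its M-solutions are the solutions in
$L^2_\bF(0,T;\R^k)\times L^2_\bF([0,T]^2;\R^{k\times l})$ such that
$P(t)=\E[P(t)|\cF_S]+\int_t^SQ(t,s)\dB(s)$ for every $S\in(0,T]$ and almost
every $t\le S$. The following statement contains the existence and uniqueness
part of \cite[Theorem 3.7]{SWX}.

\begin{corollary}
Suppose that $(b,\sigma)$ satisfies {\rm(H)} with $\Delta$ replaced by
$\{0\le s\le t\le T\}$ and with $d$ and $l$ interchanged. Then for each
$\varphi\in L^2_\bF(0,T;\R^k)$, equation \eqref{fwd} has a unique M-solution.
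\end{corollary}

\begin{proof}
The $\cF_T$-measurability of $\psi(t)$ was used above only to ensure that
$\psi(t)$ is $\cF_{T,t}$-measurable and $D_s\psi(t)$ is $\cF_s$-measurable. By
Proposition \ref{rep}, both properties also hold when $\psi(t)$ is
$\cF_t$-measurable. So Theorem \ref{main} is valid for
$\psi\in L^2_\bF(0,T;\R^k)$ as well.

Put $\widetilde W(t)=B(T)-B(T-t)$ and $\widetilde B(t)=W(T)-W(T-t)$. The
$\sigma$-fields of this pair are $\widetilde\cF_t=\cF_{T-t}$. The substitution
$s\mapsto T-s$ turns backward integrals against $B$ into forward integrals
against $\widetilde W$, and forward integrals against $W$ into backward
integrals against $\widetilde B$. With $Y(t)=P(T-t)$ and $Z(t,s)=Q(T-t,T-s)$,
equation \eqref{fwd} and its constraint become \eqref{eq} and \eqref{M} for
$(\widetilde W,\widetilde B)$. The new coefficients satisfy (H), and the free
term $\varphi(T-t)$ is $\widetilde\cF_t$-measurable, so the first paragraph
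applies.
\end{proof}

\end{document}
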